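\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nb}{\overline{n}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\jj}{\mathbf{j}}

\title[Learning Dynamical Systems near a Hopf Bifurcation]{Learning Dynamical Systems from Limit Cycles near a Hopf Bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A limit cycle can stay very close to an algebraic hypersurface of low degree, which makes its governing equations hard to learn. We determine how close it stays when it is born in a Hopf bifurcation. For a generic polynomial system, in every dimension $n\geq 2$ and for every dictionary degree $p$, the $j$th singular value of the monomial dictionary on the cycle of amplitude $\eps$ has exact order $\eps^{\lfloor j/2\rfloor}$. The exponent of the condition number is therefore half the number of candidate functions, and no Hopf bifurcation does better. On $s$-sparse vectors with $s\leq p+1$, the coercivity constant has exact order $\eps^{s-1}$, independently of $n$ and $p$, and any $2s-1$ distinct snapshots make it positive. The main step is a maximal rank theorem for polynomial interpolation on the two complex separatrices of the equilibrium. We give consequences for group-sparse learning from several sources, and verify the exponents for the quadratic dictionary in the Lorenz system.
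\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Sustained oscillations are a common source of data for learning differential equations. In a regression approach, candidate functions are evaluated on the observed states, and the velocity is fitted by the columns of the resulting dictionary matrix \cite{BPK}. A combination of candidates which is small on the data can be added to the model without a visible change in the fit. The singular values of the dictionary thus decide which models the data can separate.

In \cite{STW}, Schaeffer, Tran, and Ward proposed a group-sparse method for data collected at several values of a bifurcation parameter. Their convergence theorem needs the dictionary to be coercive on sparse subsets. They gave a condition for this in dimension one and left the general case open. They also displayed an example where the method may fail: a limit cycle of a Lorenz system which lies almost on a quadric. The parameter in that example is $7.73$, and the system has a Hopf bifurcation at $7.7566\ldots$ (see Section~\ref{section:results}). This suggests the question studied here. Must a cycle near a Hopf bifurcation lie almost on a hypersurface of degree $p$, and to exactly what order in its amplitude?

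Several works address the rank and conditioning of dictionaries. In \cite{TW}, exact recovery was proved for chaotic data. In \cite{BHOT}, a zero-one law was proved for identifiability from one random experiment. A numerical example there shows the condition number growing near the invariant circle of the Hopf normal form, and quantitative bounds are proposed as a next step. In \cite{GAL}, recovery was linked to the smallest eigenvalue of a moment matrix, and a cycle of low amplitude was found experimentally to be much harder to learn from than a large one. In \cite{FMJ}, severe ill-conditioning was documented for biological models. These works do not determine the dependence on the amplitude.

Two other lines of work are mathematically close. The flat limit theory of \cite{BU,DB} gives the orders of the singular values of kernel and Vandermonde matrices when a configuration of points is shrunk to a point. In our problem the rescaled configuration itself degenerates. It tends to a planar ellipse, on which the dictionary has rank at most $2p+1$, so the other singular values depend on high-order corrections dictated by the dynamics. Multiplicity estimates, such as that of \cite{Nes}, bound by $Cp^n$ the order of vanishing of a polynomial of degree $p$ along a solution through an equilibrium, under a hypothesis on invariant varieties. They give the growth in $p$ but not the exact order.

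In this work, we find the order of every singular value for generic polynomial systems, and the order of the sparse coercivity constant. To our knowledge these results are new even for planar quadratic systems. The upper bounds follow quickly from the classical fact that the $k$th harmonic of a Hopf cycle is $O(\eps^k)$. The difficulty is in the lower bounds. A quadratic vector field has finitely many coefficients, so the Taylor coefficients of its solutions are far from independent, and one must exclude an unexpected relation among them for every $p$.

Section~\ref{section:problem} sets up the problem and defines genericity. Section~\ref{sec:coercive} contains the main results, and Section~\ref{section:selection} applies them to parameter estimation and model selection. The Lorenz system is treated in Section~\ref{section:results}, and Section~\ref{section:conclusion} concludes. The rank statements behind the two main theorems are proved in the Appendix.

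\section{Problem Statement}\label{section:problem}

Let $n\geq2$, and let $\dot x=f(x;\lambda)$ be a system on $\R^n$ which is real analytic in $(x,\lambda)$ and polynomial in $x$. Write $f=f(\cdot\,;\lambda_*)$. We call $(f,x_*,q,\omega)$ a \emph{Hopf point} if
\begin{equation}
f(x_*)=0,\qquad Aq=\ii\omega q,\qquad A:=Df(x_*),\quad q\neq0,\quad \omega>0,
\label{eq:hopf}
\end{equation}
and $\pm\ii\omega$ are simple and are the only eigenvalues of $A$ on the imaginary axis. We assume that they cross the axis with nonzero speed at $\lambda=\lambda_*$. By Hopf's theorem \cite{HKW}, there are real analytic functions $\lambda(\eps)$, $\omega(\eps)$, and $x_\eps(\theta)$, the last one $2\pi$-periodic in $\theta$, with $\lambda(0)=\lambda_*$, $\omega(0)=\omega$, and
\begin{equation}
\omega(\eps)\,\partial_\theta x_\eps=f(x_\eps;\lambda(\eps)),\qquad
x_\eps(\theta)=x_*+\eps\,(qe^{\ii\theta}+\bar qe^{-\ii\theta})+O(\eps^2).
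\label{eq:cycle}
\end{equation}
We call $\eps>0$ the amplitude of the cycle. Its stability plays no role below.

Let $\PP_p$ be the space of real polynomials of degree at most $p$, where $p\geq1$. Its dimension is $\nb=\binom{n+p}{n}$. We identify a polynomial with its coefficient vector and use the Euclidean norm. For snapshots at phases $\theta_1,\ldots,\theta_\ell$, the normalized dictionary matrix $D$ is defined by
\[
Dg=\ell^{-1/2}\,\big(g(x_\eps(\theta_1)),\ldots,g(x_\eps(\theta_\ell))\big)^T,\qquad g\in\PP_p.
\]
Its singular values are $\sigma_1\geq\cdots\geq\sigma_{\nb}\geq0$. Thus $\sigma_{\nb}$ measures how nearly the data satisfy a normalized polynomial equation of degree at most $p$. The sparse coercivity constant considered in \cite{STW} is
\[
\delta_s=\min\{\|Dg\|_2:\ g\in\PP_p,\ \|g\|=1,\ g\text{ has at most }s\text{ terms}\}.
\]
The problem is:
\[
\boxed{\ \text{find the orders of }\sigma_1,\ldots,\sigma_{\nb}\text{ and of }\delta_s\text{ as }\eps\to0.\ }
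\]

For example, consider the normal form $\dot w=(\lambda+\ii)w-|w|^2w$, with $w=x_1+\ii x_2$. Its cycles are circles, so $\sigma_j=0$ for all $j>2p+1$. The answer is therefore not invariant under nonlinear changes of coordinates, and a lower bound requires some genericity. It also requires the snapshots to be spread around the cycle.

\medskip
\noindent\textbf{Sampling.} Fix $\kappa>0$. The phases \emph{resolve degree $K$} if
\[
\frac1\ell\sum_{k=1}^\ell|T(\theta_k)|^2\geq\frac{\kappa^2}{2\pi}\int_0^{2\pi}|T|^2\,d\theta
\]
for every trigonometric polynomial $T$ of degree at most $K$. Equally spaced phases with $\ell\geq2K+1$ do so with $\kappa=1$. Any fixed set of at least $2K+1$ distinct phases does so for some $\kappa$. All statements below hold for sufficiently small $\eps$. This threshold and the constants in $\lesssim$, $\gtrsim$, $\asymp$ may depend on the family, on $p$, and on $\kappa$, but not otherwise on the number or position of the snapshots.

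\medskip
\noindent\textbf{Generic systems.} Fix finite sets of monomials $S_1,\ldots,S_n$, and let $\FF$ be the space of vector fields whose $j$th component is supported in $S_j$. We assume
\begin{equation}
\begin{aligned}
S_1,\,S_2&\supseteq\{1,\ x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2\},\\
S_j&\supseteq\{1,\ x_1,\ x_2,\ x_j,\ x_1x_j,\ x_2x_j\}\qquad(j\geq3).
\end{aligned}
\label{eq:support}
\end{equation}
So $\FF$ may consist of all fields of degree at most $d$, for any $d\geq2$, or of sparse fields with six terms per equation.

We consider Hopf points with $f\in\FF$ and $\operatorname{Im}(q_1\bar q_2)\neq0$. For the space of all fields of degree at most $d$, the second condition can always be arranged by renumbering the coordinates. Equation~\eqref{eq:hopf} then determines the coefficients of $1,x_1,x_2$ in $f$ from $x_*$, $\operatorname{Re}q$, $\operatorname{Im}q$, $\omega$, and the other coefficients of $f$. These free parameters identify the Hopf points with a nonempty open subset of a real vector space. A property holds at a \emph{generic} Hopf point if it holds outside the zero set of a nonzero polynomial in the free parameters. If a property is generic for each $p$, then almost every Hopf point has it for all $p$ at once.

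\section{Conditioning Guarantees}\label{sec:coercive}

Since $\ii k\omega-A$ is invertible for $k\geq2$, there is a unique formal series
\begin{equation}
\phi(z)=x_*+qz+\phi_2z^2+\cdots\qquad\text{with}\qquad \ii\omega z\,\phi'(z)=f(\phi(z)).
\label{eq:separatrix}
\end{equation}
This series and its conjugate are the two complex separatrices of $x_*$ tangent to $q$ and $\bar q$. For a real polynomial $g$, let $L_kg$ be the coefficient of $z^k$ in $g(\phi(z))$, and define
\[
J_Kg=(L_0g,L_1g,\ldots,L_Kg)\in\R\times\CC^K\cong\R^{2K+1}.
\]
The map $J_K$ depends only on the Hopf point, and is computed by solving finitely many linear systems. Its rank controls the dictionary.

\begin{proposition}[General bound]\label{prop:general}
Consider any Hopf bifurcation and any subspace $W\subset\PP_p$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For any snapshots, $\sigma_j(D|_W)\lesssim\eps^{\lfloor j/2\rfloor}$ for $1\leq j\leq\dim W$.
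\item If $J_K|_W$ has rank at least $j$ and the phases resolve degree $K$, then $\sigma_j(D|_W)\gtrsim\eps^K$.
\item If $J_K|_W$ is injective, then every nonzero $g\in W$ has at most $2K$ zeros on the cycle.
\item If $J_K|_W$ is surjective, then for every $h\in\PP_p$ there is $g\in W$ with $\|g\|\lesssim\|h\|$ and $|g-h|\lesssim\eps^{K+1}\|h\|$ on the cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
We first recall the structure of the Poincar\'e--Lindstedt series $x_\eps=x_*+\sum_{k\geq1}\eps^k\chi_k(\theta)$. We claim that $\chi_k$ is a trigonometric polynomial of degree at most $k$, whose coefficient of $e^{\ii k\theta}$ is $\phi_k$. This holds for $k=1$, with $\phi_1=q$. For $k\geq2$, Equation~\eqref{eq:cycle} shows that $(\omega\partial_\theta-A)\chi_k$ is the coefficient of $\eps^k$ in $f(x_*+\sum_{l<k}\eps^l\chi_l)$, plus terms arising from $\omega(\eps)-\omega$ and $\lambda(\eps)-\lambda_*$. By induction, the first part has degree at most $k$ and the other terms have degree less than $k$. The matrices $\ii l\omega-A$ are invertible for $|l|\geq2$. Hence $\chi_k$ has degree at most $k$, and its top coefficient obeys the recursion given by Equation~\eqref{eq:separatrix}. This proves the claim.

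Put $g_\eps=g\circ x_\eps$. By the claim, the coefficient of $\eps^k$ in $g_\eps$ has degree at most $k$ and top coefficient $L_kg$. Let $\Pi_K$ be the Fourier projection onto degree at most $K$. Taylor's theorem gives, for fixed $K$ and $r$,
\begin{equation}
\begin{aligned}
\widehat{g_\eps}(k)&=\eps^k\big(L_kg+O(\eps\|g\|)\big)\qquad(0\leq k\leq K),\\
\|g_\eps-\Pi_Kg_\eps\|_{C^r}&\lesssim\eps^{K+1}\|g\|.
\end{aligned}
\label{eq:fourier}
\end{equation}

(a) The matrix $D$ is bounded. For $K\geq1$, replacing $g_\eps$ by $\Pi_{K-1}g_\eps$ changes $D$ by $O(\eps^K)$ and gives a map of rank at most $2K-1$. Thus $\sigma_{2K+1}\leq\sigma_{2K}\lesssim\eps^K$.

(b) Take a $j$-dimensional subspace of $W$ on which $J_K$ is injective. On this subspace, Equation~\eqref{eq:fourier} gives $\|\Pi_Kg_\eps\|_{L^2}\geq c\,\eps^K\|g\|$. Therefore $\|Dg\|_2\geq(c'\kappa\,\eps^K-C\eps^{K+1})\|g\|$, and the max-min principle applies.

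(c) Otherwise there is a sequence $\eps\to0$, and unit vectors $g\in W$ depending on $\eps$, such that $g_\eps$ has $2K+1$ distinct zeros. By the estimate in (b) and Equation~\eqref{eq:fourier}, a subsequence of $g_\eps/\|\Pi_Kg_\eps\|_{L^2}$ converges in $C^{2K}$ to a nonzero trigonometric polynomial of degree at most $K$. By Rolle's theorem, the limit has at least $2K+1$ zeros counted with multiplicity, which is impossible.

(d) The map $g\mapsto(\eps^{-k}\widehat{g_\eps}(k))_{0\leq k\leq K}$ equals $J_K+O(\eps)$, so its restriction to $W$ has a uniformly bounded right inverse. We can thus find $g\in W$ with $\|g\|\lesssim\|h\|$ and $\Pi_K(g-h)_\eps=0$. Now apply Equation~\eqref{eq:fourier} to $g-h$.
\end{proof}

Our main result is that a generic system attains all the bounds in (a).

\begin{theorem}[Full dictionary]\label{thm:full}
Let $n\geq2$ and $p\geq1$, and assume Equation~\eqref{eq:support}. At a generic Hopf point,
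\begin{equation}
\operatorname{rank}J_K|_{\PP_p}=\min(\nb,\,2K+1)\qquad\text{for all }K\geq0.
\label{eq:maxrank}
\end{equation}
At any Hopf point satisfying Equation~\eqref{eq:maxrank}, if the phases resolve degree $\lfloor\nb/2\rfloor$, then
\[
\boxed{\ \sigma_j\asymp\eps^{\lfloor j/2\rfloor},\qquad j=1,\ldots,\nb.\ }
\]
Moreover, any $2\lfloor\nb/2\rfloor+1$ distinct points of the cycle give a dictionary of full column rank.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:maxrank} is proved in the Appendix. The other statements follow from Proposition~\ref{prop:general}, with $K=\lfloor j/2\rfloor$ in (b) and $K=\lfloor\nb/2\rfloor$ in (c).
\end{proof}

For $n=3$, the smallest singular value has order $\eps^5$, $\eps^{10}$, and $\eps^{17}$ for $p=2,3,4$. Data filling a ball of radius $\eps$ would give $\eps^2$, $\eps^3$, and $\eps^4$. Centering the data and scaling them to unit amplitude does not remove the loss. Indeed, $g(x_*+\eps\,\cdot)$ has norm $\gtrsim\eps^p\|g\|$, so the rescaled dictionary still has a singular value $\lesssim\eps^{\lfloor\nb/2\rfloor-p}$.

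The number of points in the theorem is optimal. This is clear when $\nb$ is odd. When $\nb$ is even, move $\nb$ distinct points along the cycle, keeping them distinct, until each has taken the place of the next. This is an odd permutation, so $\det D$ vanishes on the way.

The next result answers the question of \cite{STW} on sparse coercivity for generic Hopf cycles, in every dimension.

\begin{theorem}[Sparse subsets]\label{thm:sparse}
Let $1\leq s\leq\nb$, and assume Equation~\eqref{eq:support}. At a generic Hopf point, any $2s-1$ distinct points of the cycle give $\delta_s>0$, and $\delta_s\gtrsim\eps^{s-1}$ if the phases resolve degree $s-1$. When $s\leq p+1$, both statements are sharp: the number $2s-1$ cannot be lowered, and for such phases
\[
\boxed{\ \delta_s\asymp\eps^{s-1}.\ }
\]
\end{theorem}

\begin{proof}
We show in the Appendix that, for each fixed subspace $W\subset\PP_p$ of dimension $s$,
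\begin{equation}
J_{s-1}|_W\ \text{ is injective at a generic Hopf point.}
\label{eq:sparserank}
\end{equation}
Apply this to the finitely many spans of $s$ monomials, and use Proposition~\ref{prop:general}(b) and (c).

Now let $s\leq p+1$. The polynomial $(x_1-x_{*,1})^{s-1}$ has at most $s$ terms, has norm at least one, and is $O(\eps^{s-1})$ on the cycle. Also, $x_1$ is not constant on the cycle, so it takes each value strictly between its extremes at least twice. For distinct such values $c_1,\ldots,c_{s-1}$, the polynomial $\prod_k(x_1-c_k)$ has at most $s$ terms and at least $2s-2$ zeros on the cycle.
\end{proof}

\section{Parameter Estimation and Model Selection}\label{section:selection}

We first show that the small singular values are not an artifact of regression. They correspond to different systems with nearly identical solutions.

\begin{proposition}\label{prop:twosystems}
Consider any Hopf bifurcation, and suppose $K=\lfloor\nb/2\rfloor\geq2$. For each small $\eps$, there is $G\in(\PP_p)^n$ with $\|G\|\asymp1$ such that $\dot x=f(x;\lambda(\eps))+G(x)$ has a periodic solution $\tilde x$ with
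\[
|\tilde x(t)-x_\eps(\omega(\eps)t)|\leq\eps^K\qquad\text{for all }t\in\R.
\]
\end{proposition}

\begin{proof}
Since $\nb>2K-1$, there is a unit vector $g\in\PP_p$ with $\Pi_{K-1}g_\eps=0$. By Equation~\eqref{eq:fourier}, $g_\eps=O(\eps^K)$. Choose a linear map $P:\R^n\to\R^2$ for which $P\operatorname{Re}q$ and $P\operatorname{Im}q$ are independent, and a unit vector $e\in\R^n$. We look for
\[
G(x)=\rho\,g(x)\,e+b+\eps^{-1}BP(x-x_*),\qquad b\in\R^n,\quad B\in\R^{n\times2},
\]
and for a solution $x_\eps+h$ of frequency $\omega(\eps)$, where $h$ is a $2\pi$-periodic $C^1$ function with $\Pi_1h=0$. The linear map
\[
\Lambda(h,b,B)=(\omega\partial_\theta-A)h-b-BP\chi_1
\]
is an isomorphism onto the continuous periodic functions. Indeed, $(b,B)$ parametrizes the modes $|k|\leq1$, and on the remaining modes $\omega\partial_\theta-A$ is injective and Fredholm of index zero. The differential equation reads
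\begin{align*}
\Lambda(h,b,B)={}&f(x_\eps+h;\lambda(\eps))-f(x_\eps;\lambda(\eps))-Ah+(\omega-\omega(\eps))\,\partial_\theta h\\
&+\rho\,g(x_\eps+h)\,e+\eps^{-1}BP(x_\eps-x_*-\eps\chi_1+h).
\end{align*}
On the ball $\|(h,b,B)\|\leq\eps^K$, the right side has Lipschitz constant $O(\eps+\rho+\eps^{K-1})$. Its value at the center is $O(\rho\eps^K)$. For a small fixed $\rho>0$, the contraction principle gives a solution in this ball. Then $\|G\|=\rho+O(\eps^{K-1})$.
\end{proof}

We now turn to the setting of \cite{STW}. There are $m$ sources, and one component of the velocity is observed in each:
\[
V^{(i)}=D^{(i)}c^{(i)}+e^{(i)},\qquad\|e^{(i)}\|_2\leq\eta,\qquad i=1,\ldots,m.
\]
With our normalization, $\eta$ is the root mean square noise level. Let $C$ have columns $c^{(i)}\in\PP_p$, and let $\|C\|_{2,0}$ be its number of nonzero rows. Assume that each source is a cycle of amplitude $\asymp\eps$ from a generic Hopf point, with phases that resolve degree $\nb$. The Hopf points may differ. The constants below are the worst of those of the individual sources, and have no other dependence on $m$.

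\begin{corollary}[Parameter estimation]\label{cor:estimation}
Regard the matrices $D^{(i)}$ as given, and measure the error of an estimator by $\max_i\|\hat c^{(i)}-c^{(i)}\|$. The optimal worst-case error over all $C$ is $\asymp\eta\,\eps^{-\lfloor\nb/2\rfloor}$. Over matrices with $\|C\|_{2,0}\leq s$, where $2s\leq\nb$, it is $\lesssim\eta\,\eps^{-(2s-1)}$. The last bound is sharp for every $m$ when $2s\leq p+1$.
\end{corollary}

\begin{proof}
Choose any $\hat C$ in the class which fits each source to within $\eta$. Then $\|D^{(i)}(\hat c^{(i)}-c^{(i)})\|_2\leq2\eta$, and in the sparse case each difference has at most $2s$ terms. Theorems~\ref{thm:full} and \ref{thm:sparse} give the upper bounds.

Two matrices with $\|D^{(i)}(c^{(i)}-\tilde c^{(i)})\|_2\leq\eta$ for all $i$ can produce the same data, so any estimator errs on one of them by at least half their distance. In the first case, take the differences along the last right singular vectors. In the second case, take them to be small constant multiples of $\eta\,\eps^{-(2s-1)}(x_1-x^{(i)}_{*,1})^{2s-1}$. Put the $s$ lowest powers of $x_1$ in $C$ and the other $s$ powers in $-\tilde C$.
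\end{proof}

Thus sparsity removes the dependence of the exponent on $n$ and $p$, while sharing the support between sources does not lower the worst-case exponent further. The surjectivity in Equation~\eqref{eq:maxrank} has another consequence: a model of too low a degree fits all the sources to high order.

\begin{corollary}[Model selection]\label{cor:selection}
Let $1\leq p'<p$ and $n'=\binom{n+p'}{n}$. There is a coefficient matrix, supported on the monomials of degree at most $p'$, whose residual in every source is at most $R=\eta+O(\eps^{\lceil n'/2\rceil})$. If $\gamma>R^2$, then every global minimizer of
\[
F(C)=\frac1m\sum_{i=1}^m\|D^{(i)}c^{(i)}-V^{(i)}\|_2^2+\gamma\|C\|_{2,0}
\]
has at most $n'$ nonzero rows, however many terms the true model has.
\end{corollary}

\begin{proof}
By Equation~\eqref{eq:maxrank} in degree $p'$, the map $J_K|_{\PP_{p'}}$ is surjective for $K=\lceil n'/2\rceil-1$. Apply Proposition~\ref{prop:general}(d) to each source. The resulting matrix has $F\leq R^2+\gamma n'<\gamma(n'+1)$.
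\end{proof}

For instance, on the Hopf cycles of a generic cubic system in $\R^{10}$, a quadratic model reproduces the velocity to within $O(\eps^{33})$.

\section{Computational Results}\label{section:results}

\noindent\textbf{Lorenz 3D.} For a particular system, Equation~\eqref{eq:maxrank} can be tested in exact arithmetic. We do this for the family of \cite{SS} used in \cite{STW}, written so that it agrees with Table~1 of \cite{STW}:
\begin{equation}
\begin{cases}
\dot x_1=10(x_2-x_1),\\
\dot x_2=(24-4\alpha)x_1+\alpha x_2-x_1x_3,\\
\dot x_3=x_1x_2-\frac83x_3.
\end{cases}
\label{eq:lorenz}
\end{equation}
For $\alpha<8$, put $h=64-8\alpha$ and $x=(\sqrt h\,(1+X),\ \sqrt h\,(1+Y),\ 24-3\alpha+Z)$. Then
\begin{equation}
\begin{aligned}
\dot X&=10(Y-X),\qquad \dot Y=\alpha(Y-X)-Z-XZ,\\
\dot Z&=h(X+Y+XY)-\tfrac83Z.
\end{aligned}
\label{eq:lorenz2}
\end{equation}
The characteristic polynomial at the origin is $\tau^3+k_2\tau^2+k_1\tau+k_0$, where $k_2=38/3-\alpha$, $k_1=(272-32\alpha)/3$, and $k_0=20h$ are positive. The Hurwitz determinant $k_2k_1-k_0=\frac{16}{9}(6\alpha^2-37\alpha-74)$ has a simple zero at
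\[
\alpha_*=\frac{37+\sqrt{3145}}{12}=7.7566\ldots
\]
So there is a Hopf bifurcation at $\alpha_*$, with $\omega^2=k_1$.

\begin{proposition}\label{prop:lorenz}
At this Hopf point, Equation~\eqref{eq:maxrank} holds for $p=2$. Hence, if the phases resolve degree $5$, the singular values of the quadratic dictionary have exact orders
\[
1,\ \eps,\ \eps,\ \eps^2,\ \eps^2,\ \eps^3,\ \eps^3,\ \eps^4,\ \eps^4,\ \eps^5.
\]
\end{proposition}

\begin{proof}
Let $L_{-k}$ be defined like $L_k$, using the conjugate separatrix. It suffices to show that $L_{-4},\ldots,L_5$ are independent on complex polynomials of degree at most two. Put $\nu=\ii\omega$, and normalize the $X$ component of $q$ to be one. The field $\mathbb{Q}(\alpha_*,\nu)$ has degree four. Its defining relations $6\alpha_*^2-37\alpha_*-74=0$ and $3\nu^2=32\alpha_*-272$ hold modulo $13$ for the values $7$ and $6$. Hence $\alpha_*\mapsto7$, $\nu\mapsto6$ defines a homomorphism $\mathbb{Z}[\frac1{30},\alpha_*,\nu]\to\mathbb{F}_{13}$.

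The recursion for the separatrices divides only by $\det(k\nu-A)=(k^2-1)\nu^2(k\nu+k_2)$. Its image $10(k^2-1)(6k+10)$ is nonzero for $k=2,3,4,5,-2,-3,-4$. We may therefore solve the recursion for Equation~\eqref{eq:lorenz2} modulo $13$. With $P=4X+3Y$, $Q=-3(X+Y)$, and $R=Z-2X+3Y$, the result is
\[
\begin{array}{c|ccccc|cccc}
 &L_1&L_2&L_3&L_4&L_5&L_{-1}&L_{-2}&L_{-3}&L_{-4}\\ \hline
X&1&4&2&3&7&1&12&4&12\\
Y&12&1&3&5&2&3&8&2&4\\
Z&5&1&10&0&4&6&10&5&8\\ \hline
P&1&6&4&1&8&0&7&9&8\\
Q&0&11&11&2&12&1&5&8&4\\
R&0&9&2&9&9&0&10&3&9
\end{array}
\]
The functionals $L_0,L_1,L_{-1}$ give the identity matrix on $1,P,Q$, and vanish on the other seven monomials of degree at most two in $P,Q,R$. The remaining block is
\[
\begin{array}{c|ccccccc}
 &L_2&L_{-2}&L_3&L_{-3}&L_4&L_5&L_{-4}\\ \hline
P^2&1&0&12&0&5&11&10\\
Q^2&0&1&0&10&4&8&2\\
PR&0&0&9&0&4&5&5\\
QR&0&0&0&10&8&4&1\\
PQ&0&0&11&7&12&8&5\\
R&9&10&2&3&9&9&9\\
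R^2&0&0&0&0&3&10&9
\end{array}
\]
Replace the fifth row by $PQ-7PR-2QR$, and the sixth by $R-9P^2-10Q^2-PQ$. The last three rows then vanish in the first four columns, and end in $(7,4,7)$, $(3,4,11)$, and $(3,10,9)$. The determinant is $9\cdot10\cdot9\equiv4\pmod{13}$, so it is nonzero in characteristic zero.
\end{proof}

The Lorenz cycles born at $\alpha_*$ thus satisfy a quadratic equation up to an error of order $\eps^5$, and no better. This is an asymptotic statement, and does not give a numerical bound at $\alpha=7.73$. For the dictionary of degree four used in \cite{STW}, Proposition~\ref{prop:general} gives $\sigma_{35}\lesssim\eps^{17}$. We have not checked the matching lower bound for this particular system.

\section{Conclusion}\label{section:conclusion}

Cycles near a Hopf bifurcation always lie almost on algebraic hypersurfaces, and we have found the exact generic order in every dimension and degree. Each additional pair of candidate functions in the full dictionary costs one power of the amplitude. Restricting to $s$-sparse vectors limits the cost to $s-1$ powers. Our constants are not explicit, and the results concern data on the cycle only. It remains to determine the exponents when transients are included, or when the coefficients of different sources are constrained to depend polynomially on the bifurcation parameter.

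\section{Appendix}

Proof of Equations~\eqref{eq:maxrank} and \eqref{eq:sparserank}.

\medskip

The plan is to construct quadratic systems on whose separatrices the monomials degenerate to exponentials, and then to solve the limiting interpolation problem. We use the following classical fact, which underlies Hermite's theorem that exponentials form a perfect system (see \cite{Mah}).
\begin{enumerate}
\item[(E)] If $\gamma_0,\gamma_1,\ldots$ are finitely many distinct complex numbers, then a nontrivial combination of the $N$ functions $\zeta^ke^{\gamma_i\zeta}$, $0\leq k<n_i$, where $N=\sum n_i$, cannot vanish to order $N$ at zero.
\end{enumerate}
Indeed, these functions are a basis of solutions of a linear differential equation of order $N$ with constant coefficients. Fact (E) handles one separatrix. The work in Parts 3 and 4 is to handle both at once.

\medskip
\noindent\textbf{Part 1: Reduction to one complex example.}
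A \emph{complex datum} consists of $f\in\FF\otimes\CC$, vectors $x_*,q_+,q_-\in\CC^n$, and $\nu\in\CC$ such that:
\begin{itemize}
\item $f(x_*)=0$ and $Aq_\pm=\pm\nu q_\pm$, where $A=Df(x_*)$;
\item the projections of $q_+$ and $q_-$ to the first two coordinates are independent;
\item $k\nu-A$ is invertible for all integers $k$ with $|k|\geq2$.
\end{itemize}
It has formal separatrices $\phi_\pm=x_*+q_\pm z_\pm+\cdots$, defined by $\pm\nu z_\pm\phi_\pm'=f(\phi_\pm)$. Let
\[
\OO=\CC[[z_+,z_-]]/(z_+z_-),\qquad\OO_{a,b}=\OO/(z_+^{a+1},z_-^{b+1}).
\]
An element of $\OO$ is a pair of series with the same constant term, and $\dim\OO_{a,b}=a+b+1$. Put $\Phi g=(g\circ\phi_+,g\circ\phi_-)\in\OO$. From now on, spaces of polynomials are complexified.

As in Section~\ref{section:problem}, the free parameters of a datum are $x_*,q_\pm,\nu$, and the coefficients of $f$ other than those of $1,x_1,x_2$. The matrix entries of $\Phi:W\to\OO_{a,b}$ are rational functions of these parameters, regular at every datum. Real Hopf points are data with $\nu=\ii\omega$, $q_+=q$, and $q_-=\bar q$. They fill an open subset of a real form of the parameter space, and at such a point the real rank of $J_K|_W$ equals the complex rank of $\Phi:W\to\OO_{K,K}$. A minor which is nonzero at one complex datum is therefore nonzero at a generic Hopf point.

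For Equation~\eqref{eq:maxrank}, it is enough to find one datum for which
\begin{equation}
\Phi:\PP_p\to\OO_{a,b}\ \text{ is bijective},\qquad a=\lfloor(\nb-1)/2\rfloor,\quad b=\lfloor\nb/2\rfloor.
\label{eq:goal}
\end{equation}
Indeed, the map to $\OO_{K,K}$ is then surjective for $K\leq a$ and injective for $K\geq b$. For Equation~\eqref{eq:sparserank}, it is enough to find one datum for which $\Phi:W\to\OO_{s-1,s-1}$ is injective.

\medskip
\noindent\textbf{Part 2: A degenerating family.}
Use coordinates $(u,v,y_1,\ldots,y_{n-2})$ and parameters $t$ and $\beta_l^\pm$, $1\leq l\leq n-1$. Write $\beta^\pm=\beta^\pm_{n-1}$, and consider
\begin{equation}
\begin{cases}
\dot u=u+u^2-(\beta^--1)uv-3t\binom{\beta^-}{3}v^2,\\[2pt]
\dot v=-v-v^2+(\beta^+-1)uv+3t\binom{\beta^+}{3}u^2,\\[2pt]
\dot y_l=(1+y_l)(\beta_l^+u-\beta_l^-v),\qquad1\leq l\leq n-2.
\end{cases}
\label{eq:witness}
\end{equation}
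This field uses only the monomials in Equation~\eqref{eq:support}. The same is true after an invertible affine change of $(u,v)$, or of any single $y_l$. The eigenvalues at the origin are $1$, $-1$, and $0$ (the last one $n-2$ times). We obtain a datum with $\nu=1$, $q_+=(1,0,\beta_1^+,\ldots,\beta^+_{n-2})$, and $q_-=(0,1,\beta_1^-,\ldots,\beta^-_{n-2})$. Since $A$ does not depend on $t$, the coefficients of $\phi_\pm$ are polynomials in $t$. All limits below are taken coefficient by coefficient.

At $t=0$, the separatrix $\phi_+$ is
\[
u=u_0:=\frac{z_+}{1-z_+},\qquad v=0,\qquad1+y_l=(1+u_0)^{\beta_l^+}.
\]
For general $t$, write its second component as $v=t\psi(u_0)+O(t^2)$. The second line of Equation~\eqref{eq:witness} gives
\[
u_0(1+u_0)\psi'=\big(-1+(\beta^+-1)u_0\big)\psi+3\tbinom{\beta^+}{3}u_0^2.
\]
So $E=u_0\psi$ satisfies $(1+u_0)E'=\beta^+E+3\binom{\beta^+}{3}u_0^2$ and $E(0)=0$. The solution is
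\[
E=(1+u_0)^{\beta^+}-1-\beta^+u_0-\tbinom{\beta^+}{2}u_0^2.
\]
The system is unchanged if we exchange $u$ with $v$, exchange the superscripts $\pm$, and reverse time. This gives the corresponding formulas on $\phi_-$.

For small $t\neq0$, introduce the affine coordinates
\[
\xi_1=u+t\Big(\beta^-+\tbinom{\beta^-}{2}v\Big),\qquad\xi_2=v+t\Big(\beta^++\tbinom{\beta^+}{2}u\Big),\qquad\xi_{l+2}=y_l.
\]
On $\phi_+$, we have $\xi_1\to u_0$, $\xi_2\to0$, and $\xi_1\xi_2/t\to(1+u_0)^{\beta^+}-1$ as $t\to0$. Reparametrize the branches by $\zeta_\pm=-\log(1-z_\pm)$, which does not change the ideals defining $\OO_{a,b}$. Define elements of $\OO$ by
\[
U_+=(e^{\zeta_+}-1,\,0),\qquad U_-=(0,\,e^{\zeta_-}-1),\qquad Y_l=(e^{\beta_l^+\zeta_+},\,e^{\beta_l^-\zeta_-}).
\]
We have shown that, as $t\to0$,
\[
\Phi\xi_1\to U_+,\quad\Phi\xi_2\to U_-,\quad\Phi(1+y_l)\to Y_l,\quad\Phi(1+\xi_1\xi_2/t)\to Y_{n-1}.
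\]

Let $\Gamma$ be a finite \emph{lower set} of monomials in $\xi$, that is, a set closed under taking divisors. Each monomial is uniquely a product of powers of $y_1,\ldots,y_{n-2},\xi_1\xi_2$, multiplied by one of $1$, $\xi_1^k$, $\xi_2^k$ with $k\geq1$. In that product, replace $y_l$ by $1+y_l$ and $\xi_1\xi_2$ by $1+\xi_1\xi_2/t$. This is a triangular change of basis of $\operatorname{span}\Gamma$. The images under $\Phi$ of the new basis converge to the corresponding elements
\begin{equation}
Y^{\jj},\qquad U_+^kY^{\jj},\qquad U_-^kY^{\jj}\qquad(k\geq1),
\label{eq:list}
\end{equation}
where $Y^\jj=\prod_lY_l^{j_l}$. If these limits are independent in $\OO_{a,b}$, then $\Phi:\operatorname{span}\Gamma\to\OO_{a,b}$ is injective for small $t\neq0$.

\begin{lemma}\label{lem:model}
Let $r\geq1$, $p\geq0$, and $1\leq d_1\leq\cdots\leq d_r$ be integers. Let $\LL$ be the list of the elements in Equation~\eqref{eq:list} with $\jj\in\mathbb{Z}_{\geq0}^r$ and $k+\sum_ld_lj_l\leq p$, where $k=0$ for $Y^\jj$. Let $N$ be its length and $M$ the number of its members of the form $U_+^kY^\jj$ with $k\geq1$. If $a,b\geq M$ and $a+b+1=N$, then the determinant of $\LL$ in $\OO_{a,b}$ is a nonzero polynomial in the parameters $\beta_l^\pm$.
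\end{lemma}

For $\PP_p$, take $r=n-1$ and $(d_1,\ldots,d_r)=(1,\ldots,1,2)$. Then $N=\nb\geq2M+1$, so the lemma applies to the pair $(a,b)$ in Equation~\eqref{eq:goal}. Thus the lemma implies Equation~\eqref{eq:maxrank}. We prove it by induction on $r$.

\medskip
\noindent\textbf{Part 3: The case $r=1$.}
Write $d=d_1$, $\beta^\pm=\beta_1^\pm$, $\mu=\lfloor p/d\rfloor$, and $p_j=p-dj$ for $0\leq j\leq\mu$. Then $M=\sum_jp_j$ and $N=2M+\mu+1$. So $a=M+\rho$ and $b=M+\mu-\rho$ for some $0\leq\rho\leq\mu$.

Every linear functional on $\OO_{a,b}$ has the form
\[
(g_+,g_-)\mapsto\big(F_+(\partial_\zeta)g_+\big)(0)-\big(F_-(\partial_\zeta)g_-\big)(0),
\]
with polynomials $F_\pm$ such that $\deg F_+\leq a$ and $\deg F_-\leq b$. It is zero when $F_+$ and $F_-$ are the same constant. Let $\Delta F(x)=F(x+1)-F(x)$. The functional takes the value $\pm\Delta^kF_\pm(\beta^\pm j)$ on $U_\pm^kY^j$. Hence it annihilates $\LL$ exactly when, for $0\leq j\leq\mu$,
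\begin{equation}
\Delta F_\pm(\beta^\pm j+k)=0\quad(0\leq k<p_j),\qquad F_+(\beta^+j)=F_-(\beta^-j).
\label{eq:dual}
\end{equation}
Put
\[
Q_\beta(x)=\prod_{j=0}^\mu\ \prod_{k=0}^{p_j-1}(x-\beta j-k).
\]
For irrational $\beta^\pm$, the $M$ roots of $Q_{\beta^\pm}$ are distinct. The first condition in Equation~\eqref{eq:dual} then says that $\Delta F_\pm=Q_{\beta^\pm}R_\pm$, with $\deg R_+<\rho$ and $\deg R_-<\mu-\rho$. For a polynomial $R$, choose a polynomial $F$ with $\Delta F=Q_\beta R$, and set
\[
H_j(\beta,R)=F(\beta(j+1))-F(\beta j).
\]
This does not depend on the choice of $F$. It is linear in $R$ and polynomial in $\beta$. The second condition in Equation~\eqref{eq:dual} implies
\begin{equation}
H_j(\beta^+,R_+)=H_j(\beta^-,R_-),\qquad0\leq j<\mu.
\label{eq:reduced}
\end{equation}
This is a $\mu\times\mu$ linear system for the coefficients of $R_+$ and $R_-$. Its determinant is a real polynomial in $(\beta^+,\beta^-)$. We show that this polynomial is nonzero by evaluating it at a pair of integers. There is nothing to show if $\mu=0$.

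For a positive integer $\beta$ and $0\leq j<\mu$, telescoping gives
\[
H_j(\beta,R)=\sum_{x=\beta j}^{\beta(j+1)-1}Q_\beta(x)R(x).
\]
If $\beta\leq p_j$, every term vanishes. If $\beta>p_j$, only the integers in the nonempty interval $T_j=[\beta j+p_j,\ \beta(j+1)-1]$ contribute. In this case $Q_\beta$ has no zero in $T_j$. To see this, note that $\beta>p_j\geq d$. So the roots with index $j'\leq j$ are at most $p-1+(\beta-d)j=\beta j+p_j-1$, and those with index $j'>j$ are at least $\beta(j+1)$. It follows that a real polynomial $R$ with $H_j(\beta,R)=0$ has a zero in $T_j$. The intervals $T_j$ are disjoint.

Now take $\beta^+=p_{\mu-\rho}+1$ and $\beta^-=p+1$, and let $(R_+,R_-)$ be a real solution of Equation~\eqref{eq:reduced}. For $j<\mu-\rho$, we have $\beta^+\leq p_j<\beta^-$. The left side is zero for these $j$, so $R_-$ has $\mu-\rho$ distinct zeros and must vanish. For the other $\rho$ indices, we have $\beta^+>p_j$ and $H_j(\beta^+,R_+)=0$. So $R_+$ has $\rho$ distinct zeros and also vanishes.

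The determinant of Equation~\eqref{eq:reduced} is therefore a nonzero polynomial. Choose irrational $\beta^\pm$ at which it is nonzero. For these values, Equation~\eqref{eq:dual} forces $R_\pm=0$, so $F_+$ and $F_-$ are the same constant. Hence $\LL$ spans $\OO_{a,b}$, which proves the case $r=1$.

\medskip
\noindent\textbf{Part 4: The induction step.}
Let $r\geq2$. By symmetry, assume $a\leq b$. Put $\mu=\lfloor p/d_r\rfloor$. Then $\LL$ is the union of the lists $Y_r^i\LL_i$, $0\leq i\leq\mu$, where $\LL_i$ is the list for $d_1,\ldots,d_{r-1}$ and degree $p-id_r$. Let $N_i$ and $M_i$ be the corresponding counts. We will use two facts:
\begin{equation}
N_0>N_1>\cdots>N_\mu,\qquad N-2M\geq2\mu+1.
\label{eq:counts}
\end{equation}
The first holds because raising the degree adds new powers of $U_\pm$. For the second, $N-2M$ is the number of members $Y^\jj$. Since $d_1\leq d_r$, these include $1$ and the powers $Y_1^i$, $Y_r^i$ for $1\leq i\leq\mu$.

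By induction, we can fix $\beta_l^\pm$ for $l<r$ so that each $\LL_i$ is a basis of $\OO_{a',b'}$ whenever $a',b'\geq M_i$ and $a'+b'+1=N_i$. Put $e_0=1$, and $e_{\pm k}=\zeta_\pm^k$ for $k\geq1$. For a set $I$ of $N_i$ integers, let $\pi_i(I)$ be the minor formed by the coefficients of $e_k$, $k\in I$, in the members of $\LL_i$. For a tuple $\mathbf I=(I_0,\ldots,I_\mu)$ of such sets, let $w_+(\mathbf I)$ be the sum of all their positive elements. Let $w_-(\mathbf I)$ be the sum of the absolute values of all their negative elements.

The substitution $\zeta_\pm\mapsto\beta_r^\pm\zeta_\pm$ is diagonal in the basis $e_k$. It sends $e^{i(\zeta_++\zeta_-)}e_{\pm k}$ to $(\beta_r^\pm)^kY_r^ie_{\pm k}$, where $i$ is the integer index. Expanding the determinant multilinearly therefore gives, for $\beta_r^\pm\neq0$,
\begin{equation}
\det\LL=\sum_{\mathbf I}\Theta(\mathbf I)\,\Big(\prod_{i=0}^\mu\pi_i(I_i)\Big)\,(\beta_r^+)^{\binom{a+1}{2}-w_+(\mathbf I)}\,(\beta_r^-)^{\binom{b+1}{2}-w_-(\mathbf I)}.
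\label{eq:expansion}
\end{equation}
Here each $I_i\subset[-b,a]$, and $\Theta(\mathbf I)$ is the determinant in $\OO_{a,b}$ of the elements $e^{i(\zeta_++\zeta_-)}e_k$, $k\in I_i$, $0\leq i\leq\mu$. We will find a nonzero term that no other term can cancel.

Let $a_i$ and $b_i$ be the numbers of positive and negative elements of $I_i$. Call a tuple of sets of integers, of sizes $N_i$, \emph{admissible} if
\[
0\in I_i\quad\text{and}\quad a_i,b_i\geq M_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_ia_i\leq a.
\]
Every nonzero term of Equation~\eqref{eq:expansion} comes from an admissible tuple. Indeed, $\LL_i$ contains $e_0$, and it contains $M_i$ members supported on each single branch. This gives the first two conditions. The determinant $\Theta(\mathbf I)$ involves $\sum a_i$ vectors in the span of $e_1,\ldots,e_a$, which gives the third. Admissible tuples exist, since we may take $a_i=M_i$.

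Among admissible tuples, minimize $w_-$, and then minimize $w_+$. Any minimizer consists of intervals $I_i=[-b_i,a_i]$.

\smallskip
\emph{A minimizer has $\sum a_i=a$.} Suppose $\sum a_i<a$. If some $b_i>M_i$, shifting $I_i$ one step to the right keeps the tuple admissible and lowers $w_-$. So $b_i=M_i$ for all $i$. Then Equation~\eqref{eq:counts} gives
\[
\sum_ia_i=N-M-\mu-1\geq\frac{N-1}{2}\geq a,
\]
which is a contradiction. It follows also that $\sum(b_i+1)=b+1$. In particular, a minimizer lies in $[-b,a]$ and occurs in Equation~\eqref{eq:expansion}.

\smallskip
\emph{The minimizer is unique.} Suppose $(b_i)$ and $(b_i')$ describe two different minimizers. Their sums agree, so there are indices $i,k$ with $b_i>b_i'$ and $b_k<b_k'$. Both replacements
\[
(b_i,b_k)\to(b_i-1,\,b_k+1),\qquad(b_i',b_k')\to(b_i'+1,\,b_k'-1)
\]
preserve admissibility, so neither lowers $w_-$. This gives the first and third inequalities in
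\[
b_i\leq b_k+1\leq b_k'\leq b_i'+1\leq b_i.
\]
Equality must hold throughout, so both replacements leave $w_-$ unchanged. Since $a_i=N_i-1-b_i$, they change $w_+$ by $N_i-N_k$ and by $N_k-N_i$, respectively. By Equation~\eqref{eq:counts}, one of these is negative, which is a contradiction.

\smallskip
\emph{Its term is nonzero.} Each $\pi_i([-b_i,a_i])$ is nonzero by the choice of parameters. To see that $\Theta\neq0$, suppose that a combination of the elements $e^{i(\zeta_++\zeta_-)}e_k$, $-b_i\leq k\leq a_i$, is zero in $\OO_{a,b}$. On the minus branch, it is a combination of the $b+1$ functions $\zeta^ke^{i\zeta}$, $0\leq k\leq b_i$, vanishing to order $b+1$. By (E), all coefficients with nonpositive index vanish. On the plus branch, after division by $\zeta$, what remains is a combination of the $a$ functions $\zeta^ke^{i\zeta}$, $0\leq k<a_i$, vanishing to order $a$. By (E), the other coefficients vanish too.

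\smallskip
Thus one monomial in $\beta_r^\pm$ has a nonzero coefficient in Equation~\eqref{eq:expansion}. This proves Lemma~\ref{lem:model}, and with it Equation~\eqref{eq:maxrank}.

\medskip
\noindent\textbf{Part 5: Sparse subsets.}
First let $W=\operatorname{span}\Gamma$, where $\Gamma$ is a lower set of $s$ monomials in the coordinates $\xi$ of Part 2. For each sign, choose $1,\beta_1^\pm,\ldots,\beta_{n-1}^\pm$ linearly independent over $\mathbb{Q}$. Suppose that a combination of the limits in Equation~\eqref{eq:list} vanishes in $\OO_{s-1,s-1}$. On the plus branch, the members $U_-^kY^\jj$ are zero. The other members are related by a triangular change of basis to the exponentials $\exp((k+\sum_l\beta_l^+j_l)\zeta_+)$, which are distinct and at most $s$ in number. By (E), their coefficients vanish. The same argument on the minus branch removes the members $U_-^kY^\jj$. Hence, for a small fixed $t\neq0$, Equation~\eqref{eq:witness} written in the coordinates $\xi$ gives a datum for which $\Phi:\operatorname{span}\Gamma\to\OO_{s-1,s-1}$ is injective.

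We reduce a general $W$ to this case by the classical method of generalized Wronskians (compare \cite{BD}). Let $\mathbf g=(g_1,\ldots,g_s)$ be a basis of $W$, and order multi-indices lexicographically. Let $\Gamma$ be the set of $\alpha$ for which $\partial^\alpha\mathbf g$ is not in the $\CC(x)$-span of the earlier derivatives. By Taylor's formula, the derivatives have rank $s$ at every point, so $|\Gamma|=s$. Differentiating a linear relation shows that the complement of $\Gamma$ is closed under increasing any entry. Thus $\Gamma$ is a lower set.

Choose $x_0$ with $\det(\partial^\alpha\mathbf g(x_0))_{\alpha\in\Gamma}\neq0$. By Cramer's rule, each other derivative of $\mathbf g$ at $x_0$ is a combination of the earlier derivatives indexed by $\Gamma$. So the basis of $W$ dual to the Taylor coefficients at $x_0$ indexed by $\Gamma$ has the form
\[
g_\alpha(x_0+\xi)=\xi^\alpha+\text{lexicographically later monomials},\qquad\alpha\in\Gamma.
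\]
Substitute $x_l=x_{0,l}+\tau^{(p+1)^{n-l}}\xi_l$. These weights induce the lexicographic order on monomials of degree at most $p$. After division by a power of $\tau$, each $g_\alpha$ therefore tends to $\xi^\alpha$ as $\tau\to0$.

Injectivity is an open condition, so for small $\tau\neq0$ the datum constructed for $\Gamma$ gives an injective map on the substituted space. Transport this datum to the coordinates $x$. The change of coordinates is a translation and a diagonal scaling, so the field still belongs to $\FF\otimes\CC$. For the transported datum, $\Phi:W\to\OO_{s-1,s-1}$ is injective. By Part 1, this proves Equation~\eqref{eq:sparserank}. \qed

\end{document}
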